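\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Exact and Accelerated Rates for Fractional Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggarwal (2024) proved linear convergence of Caputo fractional gradient descent on smooth and strongly convex functions, at rates that never beat gradient descent. This paper determines the exact one-step rates and then accelerates the method. Let $\kappa$ be the condition number. On separable functions, the same method with order $1/4$ has effective condition number at most $0.36\kappa+4$, and no parameters give less than $\kappa/3$. With i.i.d.\ learning rates and no momentum, it reaches accuracy $\eps$ in about $0.3\sqrt\kappa\log(1/\eps)$ iterations with high probability. Every method that moves in the span of its gradients needs about $0.5\sqrt\kappa\log(1/\eps)$. On general functions, we find the exact contraction factor and the exact range of parameters that contract. We then show that the choice of terminal alone gives $O(\sqrt\kappa\log(\kappa/\eps))$ iterations, each with $O(\log\kappa)$ fractional evaluations, and that the order $\sqrt\kappa$ is optimal.
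\end{abstract}

\section{Introduction}
A fractional derivative of $f$ at $x$ depends on the whole segment between $x$ and a second point $c$, called the terminal. One may hope that this extra information speeds up descent, and the experiments of \citet{shin} and \citet{agg} support that hope. The derivative used in both papers is the following.

\begin{definition}[Caputo Derivative]
For non-integer $\alpha>0$, $n=\lceil\alpha\rceil$ and $x\neq c$,
\[
{}^CD^\alpha_cf(x)=\frac{\sgn(x-c)^{n-1}}{\Gamma(n-\alpha)}\int_c^x\frac{f^{(n)}(t)}{|x-t|^{\alpha-n+1}}\,dt.
\]
\end{definition}

\citet{agg} places the terminal at $c_t=x_t+\lambda_t\nabla f(x_t)$, which we call the \emph{gradient-guided} method. The main results there give linear convergence on $L$-smooth, $\mu$-strongly convex functions, first for single dimensional and separable functions (Theorem 14 and Corollary 15) and then in general (Theorem 16). With $\kappa=L/\mu$, the factor obtained for the squared distance is never below $1-1/\kappa$. That paper asks whether the rates are tight, whether an advantage over gradient descent can be proved beyond quadratics, and whether a suitable terminal can produce acceleration.

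We answer these three questions as follows.
\begin{enumerate}
\item On separable functions, Theorem~\ref{thm:sep} gives the exact contraction factor for all parameters. Every order $\alpha\in(0,1)$ can strictly beat the best constant learning rate for gradient descent, at every $\kappa>1$. Order $1/4$ is faster by a factor of at least $25/9$ as $\kappa\to\infty$. Corollary~\ref{cor:dom} extends the advantage to diagonally dominant Hessians.
\item Theorem~\ref{thm:rand} and Corollary~\ref{cor:rand} reduce the dependence on $\kappa$ to $\sqrt\kappa$ on separable functions, changing only the learning rates. The guarantee holds at finite times, and its leading constant is below the lower bound for gradient-span methods.
\item On general functions, Theorem~\ref{thm:gen} gives the exact contraction factor of the objective gap. It tolerates a relative deviation from the gradient $\kappa$ times larger than Theorem 16 of \citet{agg} does.
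\item Also on general functions, Theorem~\ref{thm:acc} obtains the rate $1-1/(4\sqrt\kappa)$ with a constant learning rate, changing only the terminal.
\item Theorems~\ref{thm:lowsep} and~\ref{thm:lowgen} give lower bounds. They show in particular that no deterministic schedule, fixed in advance, gives the gradient-guided method a worst-case advantage on general functions.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Setting & \citet{agg} & Gradient descent & This paper & Lower bound\\
\midrule
Separable, one-step bound & $2\kappa$ & $0.5\kappa$ & $0.18\kappa$ & $\kappa/6$\\
Separable, random rates & -- & $0.5\sqrt\kappa$ & $0.3\sqrt\kappa$ & $0.25\sqrt\kappa$\\
General, any terminal & $2\kappa$ & $\Theta(\kappa^{0.786\ldots})$ & $4\sqrt\kappa$ & $0.5\sqrt\kappa$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $\log(1/\eps)$ in the number of iterations that reduce the distance to the minimizer by a factor $\eps$, to leading order in $\kappa$. The first two rows concern the gradient-guided method. The last gradient descent entry is for deterministic schedules fixed in advance.}
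\end{table}

As in \citet{agg}, we count iterations and assume that the fractional operator is evaluated exactly. An iteration of the gradient-guided method uses one gradient and one fractional evaluation. The latter generally requires quadrature, so our comparisons are not statements about running time.

\section{Related Work}
The operator studied here is due to \citet{shin}, whose rates concern quadratics. \citet{agg} treats non-quadratic functions by regarding the operator as a gradient plus an error, and proves a speed up only for certain quadratics. More recently, \citet{shaw} prove a linear rate, without a $\sqrt\kappa$ dependence, for a Caputo method with an Armijo search. A different line of work makes the time variable fractional \citep{hai,lee}. We know of no earlier worst-case advantage for the present method on a non-quadratic class.

For gradient descent, the silver schedule needs $O(\kappa^{\log_{1+\sqrt2}2}\log(1/\eps))$ iterations \citep{silver}. This is optimal among deterministic schedules fixed in advance \citep{jh}; see also \citet{ly}. For separable functions, \citet{ap} show that arcsine distributed inverse learning rates attain the asymptotic rate
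\[
\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
extending work on quadratics such as \citet{kal}. This rate is optimal for gradient-span methods \citep{ny,nes}. Their result allows separability in any orthonormal basis, while ours needs the coordinate basis. From them we take the idea of a law under which all curvatures make equal progress. We equalize a $p$th moment in place of a logarithm, using the classical equilibrium density for the kernel $|r-m|^p$ \citep{ps}.

Several other ingredients are known. For $\beta=0$ and $\lambda<0$, a gradient-guided step is an average of extragradient steps \citep{kor}. The upper bound in Theorem~\ref{thm:gen} follows from \citet{thg} by a change of variables, and rates of the same form occur for inexact gradients \citep{dgt,gan}; our contribution there is exactness for the fractional operator. Theorem~\ref{thm:acc} makes the terminal reproduce the momentum of Nesterov's method and uses its standard potential \citep{nes,dst}. Our $\sqrt\kappa$ lower bounds adapt the classical Chebyshev and resisting oracle arguments \citep{ny,nes}.

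\section{Relating the Fractional Operator and the Second Derivative}\label{sec:rel}
Fix $0<\mu<L$. Let $\F(\R^k)$ be the class of twice differentiable $f:\R^k\to\R$ with $\mu I\preceq\nabla^2f\preceq LI$. The minimizer is $x^*$, the minimum is $f^*$, and $\norm\cdot$ is the Euclidean norm. We call $f$ \emph{separable} if $f(x)=\sum_if_i(x^{(i)})$.

For $\alpha\in(0,1)$, $\beta\in\R$ and $k=1$, the fractional operator is
\[
\delta_cf(x)=\frac{\Gamma(2-\alpha)|x-c|^\alpha}{x-c}\Big({}^CD_c^\alpha f(x)+\beta|x-c|\,{}^CD_c^{1+\alpha}f(x)\Big),
\]
with the limiting value $\delta_xf(x)=f'(x)$. For $k>1$, the $i$th entry of $\delta_cf(x)$ is obtained by restricting $f$ to the $i$th coordinate line through $x$ and using the terminal $c^{(i)}$.

Define the kernel
\[
w(u)=1-u^{1-\alpha}-\beta(1-\alpha)u^{-\alpha}\quad(0<u\le1),\qquad w(u)=0\quad(u>1).
\]
Put $\gamma=\frac{1-\alpha}{2-\alpha}$ and $\omega=\int_0^1w=\gamma-\beta$. Then $\norm w_1\le\gamma+|\beta|$. If $\beta\le0$, the kernel is nonnegative and nonincreasing.

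\begin{lemma}\label{lem:ker}
For $f\in\F(\R)$ and $x,z\in\R$,
\[
\delta_{x+z}f(x)=f'(x)+z\int_0^1w(u)f''(x+uz)\,du.
\]
\end{lemma}
\begin{proof}
Substituting $t=x+uz$ in both Caputo derivatives gives
\[
\delta_{x+z}f(x)=(1-\alpha)\int_0^1u^{-\alpha}\big[f'(x+uz)-\beta zf''(x+uz)\big]\,du.
\]
Since $f'$ is Lipschitz, $f'(x+uz)=f'(x)+z\int_0^uf''(x+vz)\,dv$. Exchange the order of integration and use $(1-\alpha)\int_v^1u^{-\alpha}du=1-v^{1-\alpha}$.
\end{proof}

\begin{corollary}\label{cor:diag}
If $f\in\F(\R^k)$ and $c=x+\lambda\nabla f(x)$, then $\delta_cf(x)=\Theta\nabla f(x)$ for a diagonal matrix $\Theta$ with entries in $[\theta_-,\theta_+]$, where
\[
\theta_\pm=1+\lambda\omega\frac{L+\mu}2\pm|\lambda|\,\norm w_1\frac{L-\mu}2.
\]
\end{corollary}
\begin{proof}
Take $\Theta_{ii}=1+\lambda\int_0^1w(u)\,\partial_{ii}f\big(x+u\lambda\,\partial_if(x)e_i\big)\,du$ and use $|\partial_{ii}f-\frac{L+\mu}2|\le\frac{L-\mu}2$.
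\end{proof}

\begin{corollary}\label{cor:mono}
If $f\in\F(\R)$ and $\beta\le0$, all difference quotients of $\psi(z)=\delta_{x+z}f(x)-f'(x)$ lie in $[\omega\mu,\omega L]$.
\end{corollary}
\begin{proof}
For $0<z<z'$ we have $\psi(z')-\psi(z)=\int_0^\infty[w(r/z')-w(r/z)]f''(x+r)\,dr$. The bracket is nonnegative and has integral $\omega(z'-z)$. Negative arguments are symmetric, and $\psi$ is continuous at $0$.
\end{proof}

\section{Smooth and Strongly Convex Optimization}\label{sec:opt}
\subsection{Fractional Gradient Descent Method}
All results below use the update
\[
x_{t+1}=x_t-\eta_t\,\delta_{c_t}f(x_t).
\]
Until Section~\ref{sec:term}, the terminal is $c_t=x_t+\lambda\nabla f(x_t)$. The one-step results also apply step by step when the parameters vary with $t$.

Corollary~\ref{cor:diag} treats $\Theta$ as unrelated to the gradient. In one dimension the two are linked: a gradient that is large relative to the distance to $x^*$ forces high curvature on the way to $x^*$. For $\lambda<0$ the operator sees this curvature and shortens the step, which permits a larger learning rate.

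\subsection{Single Dimensional and Separable Results}
For measurable $h:\R\to[\mu,L]$, define $s(h)\in[1/L,1/\mu]$ and $J(h)$ by
\[
\int_0^{s(h)}h(r)\,dr=1,\qquad J(h)=1+\lambda\int_0^1w(u)h(-\lambda u)\,du.
\]
Set $\mu_\lambda=\inf_hJ(h)/s(h)$ and $L_\lambda=\sup_hJ(h)/s(h)$. These take over the roles of $\mu$ and $L$, so $L_\lambda/\mu_\lambda$ is the effective condition number when $\mu_\lambda>0$.

\begin{lemma}\label{lem:eff}
For $f\in\F(\R)$ and $c=x+\lambda f'(x)$, we have $\delta_cf(x)=m\,(x-x^*)$ with $m\in[\mu_\lambda,L_\lambda]$. Both endpoints are approached as $f$ and $x\ne x^*$ vary.

If $\beta\le0$ and $\lambda=-\tau<0$, put $W(r)=\int_0^rw(y/\tau)\,dy$ and $\ell_s=\frac{1-\mu s}{L-\mu}$. Then, with $s$ ranging over $[1/L,1/\mu]$,
\begin{align*}
L_\lambda&=\max_s\ \frac{1-\mu\tau\omega-(L-\mu)\big(W(s)-W(s-\ell_s)\big)}s,\\
\mu_\lambda&=\min_s\ \frac{1-L\tau\omega+(L-\mu)\big(W(s)-W(\ell_s)\big)}s.
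\end{align*}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:ker} with $h(r)=f''(x-rf'(x))$ and rearrange $h$. The details are in Appendix~\ref{app:eff}.
\end{proof}

\begin{theorem}\label{thm:sep}
Suppose $f\in\F(\R^k)$ is separable. For any $\alpha\in(0,1)$ and $\beta,\lambda,\eta\in\R$, the gradient-guided method satisfies
\[
\norm{x_{t+1}-x^*}\le R\,\norm{x_t-x^*},\qquad R=\max\{|1-\eta\mu_\lambda|,\,|1-\eta L_\lambda|\}.
\]
No smaller constant is valid, even for $k=1$. If $[\mu_\lambda,L_\lambda]\subset[a,b]$ with $a>0$, then $\eta=2/(a+b)$ gives $R\le\frac{b-a}{b+a}$. Moreover, for $\beta=0$:
\begin{enumerate}
\item For every $\alpha\in(0,1)$ and $-1/L\le\lambda<0$, we have $\mu_\lambda>0$ and $L_\lambda/\mu_\lambda<\kappa$.
\item One admissible choice is
\begin{equation}\label{eq:par}
\alpha=\frac14,\quad\lambda=-\frac1{\frac37L+\mu},\quad a=\Big(\frac1\mu+\frac{10}{3L}\Big)^{-1},\quad b=\frac9{25}\Big(L+\frac74\mu\Big),
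\end{equation}
and it satisfies $b/a\le\frac9{25}\kappa+4$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:eff}, each coordinate of $x_t-x^*$ is multiplied by $1-\eta m$ for some $m\in[\mu_\lambda,L_\lambda]$, and both endpoints are approached. This gives $R$ and its exactness. The two estimates are proved in Appendix~\ref{app:sep}.
\end{proof}

With a constant learning rate, gradient descent cannot guarantee a factor below $\frac{\kappa-1}{\kappa+1}$, even on single dimensional quadratics. Point 1 therefore gives a strict advantage using only $L$ and $\mu$. For large $\kappa$, point 2 contracts the squared distance by $1-(\frac{100}9-o(1))/\kappa$. The corresponding factors are $1-(4-o(1))/\kappa$ for gradient descent and at best $1-1/\kappa$ in \citet{agg}.

The number $m$ in Lemma~\ref{lem:eff} is determined before $\eta_t$ is chosen. Random learning rates can exploit this.

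\begin{theorem}\label{thm:rand}
Suppose $f\in\F(\R^k)$ is separable, $[\mu_\lambda,L_\lambda]\subset[a,b]$ with $0<a<b$, and $0<p<1$. Run the method with
\begin{itemize}
\item $c_t=x_t+\lambda\nabla f(x_t)$,
\item $1/\eta_t$ i.i.d.\ on $(a,b)$, with density proportional to $r^p\big((r-a)(b-r)\big)^{-(1+p)/2}$.
\end{itemize}
Then there is a number $\rho_p$, independent of $f$, such that for all $i$ and $T$,
\[
\E\big|x_T^{(i)}-x^{*(i)}\big|^p=\rho_p^T\,\big|x_0^{(i)}-x^{*(i)}\big|^p,\qquad\frac1{\rho_p}\ge1+\frac{2p}{1+p}\Big(\frac ab\Big)^{\frac{1+p}2}.
\]
For $\eps,\zeta\in(0,1)$, we have $\norm{x_T-x^*}\le\eps\norm{x_0-x^*}$ with probability at least $1-\zeta$ whenever
\[
T\ge\Big[\frac{1+p}2\Big(\frac ba\Big)^{\frac{1+p}2}+p\Big]\Big(\log\frac1\eps+\frac1p\log\frac k\zeta\Big).
\]
\end{theorem}
\begin{proof}
Under this law, $\E|1-\eta_tm|^p$ is the same for all $m\in[a,b]$. Appendix~\ref{app:rand} proves this and estimates the common value.
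\end{proof}

\begin{corollary}\label{cor:rand}
With $\beta=0$ and the parameters \eqref{eq:par}, a suitable $p$ gives the above guarantee after
\[
O\Big(\sqrt\kappa\,\Big(\log\frac1\eps+(1+\log\kappa)\log\frac k\zeta\Big)\Big)
\]
iterations, rounded up. If $\kappa$ is fixed, $\eps\to0$ and $\log(k/\zeta)=o(\log(1/\eps))$, it suffices to take
\[
T=(1+o(1))\,\tfrac12\sqrt{0.36\kappa+4}\,\log\frac1\eps\le(1+o(1))\,(0.3\sqrt\kappa+1)\log\frac1\eps.
\]
\end{corollary}
\begin{proof}
For the first bound take $p=1/(2+\log\kappa)$, so that $(b/a)^p\le e$. For the second take $p^2=\log(k/\zeta)/\log(1/\eps)$.
\end{proof}

\subsection{Higher Dimensional Results}
The deterministic advantage survives a constant amount of coupling between coordinates.

\begin{corollary}\label{cor:dom}
Suppose $f\in\F(\R^k)$ and $\sum_{j\ne i}|\partial_{ij}f|\le\chi\,\partial_{ii}f$ everywhere for all $i$, where $0\le\chi<1$. Let $[\mu_\lambda,L_\lambda]\subset[a,b]$ with $a>0$, and let $\eta=2/((1-\chi)a+(1+\chi)b)$. Then
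\[
\norm{x_{t+1}-x^*}_\infty\le\frac{K-1}{K+1}\norm{x_t-x^*}_\infty,\qquad K=\frac{(1+\chi)b}{(1-\chi)a}.
\]
With $\beta=0$, the parameters \eqref{eq:par} and $\chi\le2/5$, we have $K\le0.84\kappa+10$.
\end{corollary}
\begin{proof}
Translate so that $x^*=0$. Let $y$ minimize $f$ on the $i$th coordinate line through $x_t$, and let $H$ be the average Hessian on the segment from $0$ to $y$. Then $0=\partial_if(y)=H_{ii}y^{(i)}+\sum_{j\ne i}H_{ij}x_t^{(j)}$, so $|y^{(i)}|\le\chi\norm{x_t}_\infty$. Lemma~\ref{lem:eff} on that line gives $x_{t+1}^{(i)}=(1-\eta m)x_t^{(i)}+\eta my^{(i)}$ with $m\in[a,b]$. Finally,
\[
|1-\eta m|+\eta m\chi\le\max\{1-\eta(1-\chi)a,\ \eta(1+\chi)b-1\}=\frac{K-1}{K+1}.\qedhere
\]
\end{proof}

Without any structural assumption, the exact rate is as follows.

\begin{theorem}\label{thm:gen}
Suppose $f\in\F(\R^k)$, $\alpha\in(0,1)$, $\beta,\lambda\in\R$ and $\eta>0$. If $\theta_->0$ and $\eta\theta_+L<2$, the gradient-guided method satisfies
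\[
f(x_{t+1})-f^*\le\max\big\{(1-\eta\theta_-\mu)^2,\,(1-\eta\theta_+L)^2\big\}\,\big(f(x_t)-f^*\big).
\]
No smaller constant is valid in all dimensions. If either condition fails, no constant below $1$ is valid in all dimensions. The best learning rate is $2/(\theta_-\mu+\theta_+L)$, which gives the factor $\big(\frac{\kappa\theta_+-\theta_-}{\kappa\theta_++\theta_-}\big)^2$.
\end{theorem}
\begin{proof}
Each step is an exact gradient step in rescaled coordinates, and rescaling leaves objective values unchanged. The matching examples spread one eigenvector of the Hessian evenly over all coordinates. Appendix~\ref{app:gen} has both arguments.
\end{proof}

For comparison, the constants of \citet{agg} are $K_1=-\omega\frac{L+\mu}2$ and $K_2=(\gamma+|\beta|)\frac{L-\mu}2$. Theorem 16 there requires $\kappa K_2|\lambda|<1-K_1\lambda$. Our condition $\theta_->0$ already follows from $K_2|\lambda|<1-K_1\lambda$.

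\subsection{Acceleration by the Choice of Terminal}\label{sec:term}
By Corollary~\ref{cor:mono}, each entry of $\delta_cf(x)-\nabla f(x)$ is monotone in the corresponding entry of $c$, and it does not depend on the others. We can therefore tune this difference to a momentum term in all coordinates at once.

\begin{theorem}\label{thm:acc}
Suppose $f\in\F(\R^k)$, $\alpha\in(0,1)$ and $\beta\le0$. Put $y_0=x_0$ and $n=\lceil\log_2(4\kappa^{3/2})\rceil$. Run the method with $\eta_t=1/L$ and the following terminal.
\begin{itemize}
\item Set $y_{t+1}=x_t-\frac1L\nabla f(x_t)$ and $d_t=-L\varrho\,(y_{t+1}-y_t)$.
\item Set $c_t^{(i)}=x_t^{(i)}+r^{(i)}d_t^{(i)}$. Here $r^{(i)}$ is the midpoint of the interval left after $n$ bisections of $[0,\frac1{\omega\mu}]$ for the equation $\big(\delta_{c_t}f(x_t)-\nabla f(x_t)\big)^{(i)}=d_t^{(i)}$. If $d_t^{(i)}=0$, take $r^{(i)}=0$.
\end{itemize}
Each iteration uses one gradient and $n+1$ fractional evaluations, all at $x_t$, and
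\[
\norm{x_T-x^*}\le\sqrt{\kappa+1}\,\Big(1-\frac1{4\sqrt\kappa}\Big)^T\norm{x_0-x^*}.
\]
\end{theorem}
\begin{proof}
The step equals Nesterov's, up to a relative error $1/(8\sqrt\kappa)$ in the momentum. Appendix~\ref{app:acc} shows that the potential absorbs this error.
\end{proof}

This theorem matches the order of Nesterov's method and does not improve on it. The next section shows that no terminal can improve that order.

\section{Limits of the Advantage of Fractional Gradient Descent}\label{sec:low}
\subsection{Separable Functions}
\begin{theorem}\label{thm:lowsep}
\leavevmode
\begin{enumerate}
\item For all $\alpha,\beta,\lambda,\eta$, the factor in Theorem~\ref{thm:sep} satisfies $R\ge\frac{K-1}{K+1}$, where $K=\frac{\kappa(\kappa+1)}{3\kappa-1}>\frac\kappa3$.
\item For each $T\ge1$ there are a separable quadratic in $\F(\R^{2T+1})$ and $x_0\ne x^*$ such that the gradient-guided method has $\norm{x_T-x^*}\ge\varrho^{2T}\norm{x_0-x^*}$. This holds for all sequences of scalars $\alpha_t,\beta_t,\lambda_t,\eta_t$, including random and adaptive ones.
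\end{enumerate}
\end{theorem}
\begin{proof}
Point 1 tests the affine functional $J$ on four curvature profiles. Point 2 is a Chebyshev argument. Both are in Appendix~\ref{app:lowsep}.
\end{proof}

Since $\log(1/\varrho)=2\operatorname{arsinh}\big((\kappa-1)^{-1/2}\big)\le2/\sqrt{\kappa-1}$, point 2 forces $T\ge\frac14\sqrt{\kappa-1}\log(1/\eps)$. For large $\kappa$, the leading constants in Theorem~\ref{thm:sep} and Corollary~\ref{cor:rand} are thus within factors $1.08$ and $1.2$ of optimal.

The same proof recovers the classical bound $\varrho^T$, in dimension $T+1$, for methods with $x_t\in x_0+\operatorname{span}\{\nabla f(x_j):j<t\}$. These include conjugate gradients and the usual momentum methods, and they need $T\ge\frac12\sqrt{\kappa-1}\log(1/\eps)$. The hard instances are separable and have dimension $O(\sqrt\kappa\log(1/\eps))$, so Corollary~\ref{cor:rand} applies to them. For every $\kappa\ge8$, fixed $\zeta$ and small $\eps$, it gives strictly fewer iterations.

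\subsection{General Functions}
By the \emph{worst-case ratio} of a method we mean the supremum of $\norm{x_T-x^*}/\norm{x_0-x^*}$ over all dimensions, functions and starting points $x_0\ne x^*$.

\begin{theorem}\label{thm:lowgen}
\leavevmode
\begin{enumerate}
\item Fix any deterministic schedule $(\alpha_t,\beta_t,\lambda_t,\eta_t)_{t<T}$, and let $\omega_t$ be the value of $\omega$ at step $t$. The worst-case ratio of the gradient-guided method on $\F$ is at least that of gradient descent with learning rates $\tilde\eta_t=\eta_t(1+\lambda_t\omega_t\mu)$ on all $L$-smooth, $\mu$-strongly convex functions.
\item Consider any deterministic method that observes $f(x_t)$, $\nabla f(x_t)$ and $\delta_cf(x_t)$ for all $\alpha,\beta,c$, and then chooses $x_{t+1}$ freely from its observations so far. Its worst-case ratio on $\F$ is at least $\varrho^T$.
\end{enumerate}
\end{theorem}
\begin{proof}
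Beyond the gradient, the operator sees only the diagonal of the Hessian. Appendix~\ref{app:lowgen} builds hard instances on which that diagonal is constant or nearly so.
\end{proof}

Theorem 1.2 of the preprint of \citet{jh} gives an absolute constant $C>0$ with the following property. For $\kappa\ge2$, any real schedule for gradient descent with worst-case ratio at most $\eps<1$ has length at least $C\kappa^{\log_{1+\sqrt2}2}\log(1/\eps)$. Point 1 transfers this bound to the gradient-guided method, and $\lambda_t=0$ with the silver schedule attains it. Theorem~\ref{thm:acc} is therefore polynomially faster than every such schedule, even when all bisection steps are counted. By point 2, its iteration count is optimal up to an absolute constant for $\kappa\ge2$ and $\eps\le1/\kappa$.

\section{Future Directions}
Two constants remain undetermined on separable functions. The best effective condition number lies between $\kappa/3$ and $0.36\kappa+4$, and the best coefficient of $\sqrt\kappa\log(1/\eps)$ lies between $0.25$ and $0.3$. On general functions, it would be useful to remove the bisection from Theorem~\ref{thm:acc} and to cover $\beta>0$, where the kernel changes sign. We have not treated quadrature error, nor the convex and non-convex settings of \citet{agg}.

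\appendix
\section{Missing Proofs in Section~\ref{sec:opt}}
\subsection{Proof of Lemma~\ref{lem:eff}}\label{app:eff}
If $x=x^*$, then $\delta_cf(x)=0$. Otherwise let $g=f'(x)\ne0$ and $h(r)=f''(x-rg)$. Then
\[
f'(x-rg)=g\Big(1-\int_0^rh\Big),
\]
so $x-x^*=s(h)g$. Lemma~\ref{lem:ker} gives $\delta_cf(x)=J(h)g$. Hence $m=J(h)/s(h)$.

Conversely, every continuous $h$ arises in this way: take $x=0$, $f'(0)=1$ and $f''(y)=h(-y)$. Every measurable $h$ is an almost everywhere limit of continuous functions with values in $[\mu,L]$. Along such a sequence $J$ converges by dominated convergence, and so does $s$, because $h\ge\mu$. Thus both endpoints are approached.

Now let $\beta\le0$ and $\lambda=-\tau<0$. Then $J(h)=1-\int_0^\infty w(r/\tau)h(r)\,dr$, where the weight is nonnegative, nonincreasing and has integral $\tau\omega$. Fix $s(h)=s$. On $[0,s]$, the function $h-\mu$ takes values in $[0,L-\mu]$ and has integral $(L-\mu)\ell_s$. Beyond $s$ there is no integral constraint.

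It follows that $J$ is largest when $h=L$ on $[s-\ell_s,s]$ and $h=\mu$ elsewhere. It is smallest when $h=\mu$ on $[\ell_s,s]$ and $h=L$ elsewhere. These two profiles give the stated formulas. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
Let $\beta=0$ and $\tau=-\lambda>0$. Fix $h$ and write $s=s(h)$ and $J=J(h)$. Since $w\ge0$ has integral $\gamma$,
\begin{equation}\label{eq:J}
1-\tau\gamma L\le J\le1-\tau\gamma\mu.
\end{equation}

\paragraph{Point 1.}
Put $z=\tau\gamma$. Then $z<1/(2L)$, so $J>0$. Let $X$ have density $(1-\alpha)u^{-\alpha}$ on $(0,1)$, so that $\Pr(X>u)=w(u)$ and $\E X=\gamma$. We have
\[
J=1-\E\int_0^{\tau X}h=\E\int_{\tau X}^sh.
\]
As $\tau\le1/L\le s$, this gives $\mu(s-z)\le J\le L(s-z)$. Divide by $J$ and use \eqref{eq:J}:
\[
\frac1L+\frac z{1-z\mu}\ \le\ \frac sJ\ \le\ \frac1\mu+\frac z{1-zL}.
\]
Hence $\mu_\lambda>0$, and $L_\lambda/\mu_\lambda$ is at most the ratio of the right side to the left side. That ratio is below $\kappa$ exactly when $\mu(1-z\mu)<L(1-zL)$. This is equivalent to $z(L+\mu)<1$, which holds.

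\paragraph{Point 2.}
Now $\gamma=3/7$ and $\tau(\gamma L+\mu)=1$. Put $v(r)=1-w(r/\tau)=\min\{1,(r/\tau)^{3/4}\}$. On $[0,s]$, the function $h$ is a probability density bounded by $L$, and
\begin{equation}\label{eq:v}
J=\int_0^svh-\int_s^\infty(1-v)h.
\end{equation}

For the upper bound, note that a density on $[0,s]$ bounded by $L$ has mean at most $s-\frac1{2L}$. Dropping the last term of \eqref{eq:v} and applying Jensen's inequality gives
\[
\frac Js\le\frac1s\Big(\frac{s-1/(2L)}\tau\Big)^{3/4}.
\]
The right side is largest at $s=2/L$. Since $\frac1{L\tau}=\frac37(1+\frac7{3\kappa})$,
\[
\frac Js\le\frac L2\Big(\frac9{14}\Big)^{3/4}\Big(1+\frac7{3\kappa}\Big)^{3/4}\le\frac9{25}L\Big(1+\frac7{4\kappa}\Big)=b.
\]
Here we used $(9/14)^3<0.266<(18/25)^4$ and $(1+y)^{3/4}\le1+3y/4$.

For the lower bound, suppose first that $s\le\tau$. Then \eqref{eq:J} gives $J\ge\mu\tau\ge\mu s\ge as$.

If $s>\tau$, the last term of \eqref{eq:v} vanishes, and we bound $J$ in two ways. First,
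\[
J\ge\mu\int_0^sv=\mu(s-\tau\gamma)\ge\mu\Big(s-\frac1L\Big).
\]
Second, $v$ is nondecreasing, so $\int_0^svh$ is at least its value for the uniform density on $[0,1/L]$. On that interval $v(r)\ge(\gamma Lr)^{3/4}$. Therefore
\[
J\ge L\int_0^{1/L}(\gamma Lr)^{3/4}dr=\frac47\Big(\frac37\Big)^{3/4}>\frac3{10},
\]
because $(3/7)^3>0.078>(21/40)^4$. Together these give $\frac sJ\le\frac1\mu+\frac1{LJ}\le\frac1\mu+\frac{10}{3L}=\frac1a$.

Finally,
\[
\frac ba=\frac9{25}\Big(\kappa+\frac{61}{12}+\frac{35}{6\kappa}\Big)\le\frac9{25}\kappa+\frac9{25}\cdot\frac{131}{12}<\frac9{25}\kappa+4.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
Put $\sigma=(1-p)/2\in(0,\frac12)$ and
\[
U(m)=\int_a^b|r-m|^p\big((r-a)(b-r)\big)^{\sigma-1}dr.
\]
Then $\E|1-\eta_tm|^p=U(m)/U(0)$.

Over any bounded interval, $\int|r-m|^{p-1}dm$ is bounded uniformly in $r$. By Fubini's theorem, $U$ is locally absolutely continuous and can be differentiated under the integral for almost every $m$. Substitute $r=(a+by)/(1+y)$ in the derivative. The powers of $1+y$ cancel because $p-1=-2\sigma$, leaving
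\[
U'(m)=-p(b-a)^{-p}\int_0^\infty\sgn\big(q(y)\big)\,|q(y)|^{-2\sigma}y^{\sigma-1}dy,\qquad q(y)=(b-m)y+(a-m).
\]

If $a<m<b$, rescaling $y$ turns the integral into a multiple of
\[
\int_0^\infty\sgn(y-1)\,|y-1|^{-2\sigma}y^{\sigma-1}dy.
\]
This converges absolutely and changes sign under $y\mapsto1/y$, so it is zero. Thus $U$ is constant on $[a,b]$. In terms of the beta function, its value there is $U(a)=B(1-\sigma,\sigma)\le B(\sigma,\sigma)$. Set $\rho_p=U(a)/U(0)$.

If $m<a$, rescaling shows that the integral equals $B(\sigma,\sigma)\big((a-m)(b-m)\big)^{-\sigma}$. Using $p+\sigma=1-\sigma=\frac{1+p}2$, we obtain
\[
\frac1{\rho_p}-1=\frac{U(0)-U(a)}{U(a)}\ge p\,b^{-p-\sigma}\int_0^a(a-m)^{-\sigma}dm=\frac{2p}{1+p}\Big(\frac ab\Big)^{\frac{1+p}2}.
\]

By Lemma~\ref{lem:eff}, step $t$ multiplies the $i$th coordinate of $x_t-x^*$ by $1-\eta_tm$. Here $m\in[a,b]$ is a function of $x_t^{(i)}$, so it is independent of $\eta_t$. Conditioning on the past gives the moment identity.

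Coordinates that start at their optimum stay there. For the others, Markov's inequality and a union bound show that all errors shrink by the factor $\eps$, except with probability at most $k\rho_p^T\eps^{-p}$. Since $1/\log(1+y)\le1+1/y$ for $y>0$, this probability is at most $\zeta$ for the stated $T$. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
\paragraph{Upper bound.}
We use the following case of the objective rate of \citet{thg}. If $F$ is $m$-strongly convex and $M$-smooth with $0<m<M<2$, then
\[
F(y-\nabla F(y))-F^*\le\max\{(1-m)^2,(1-M)^2\}\,(F(y)-F^*).
\]
Take $\Theta$ from Corollary~\ref{cor:diag} at $x_t$. Put $P=\eta\Theta\succ0$ and $F(y)=f(x_t+P^{1/2}y)$. The Hessian of $F$ lies between $\mu P$ and $LP$, so we may take $m=\eta\theta_-\mu$ and $M=\eta\theta_+L$. Moreover $F(0)=f(x_t)$, $F(-\nabla F(0))=f(x_{t+1})$ and $F^*=f^*$. The bound follows.

\paragraph{Exactness.}
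Fix $m\in\{\mu,L\}$ and a continuous $h:\R\to[\mu,L]$. Let $\varphi''=h$ with $\varphi(0)=\varphi'(0)=0$. Let $\mathbf1$ be the all-ones vector, let $\Pi=I-\mathbf1\mathbf1^T/k$, and put
\[
f(x)=\frac m{2k}(\mathbf1^Tx)^2+\sum_{i=1}^k\varphi\big((\Pi x)^{(i)}\big).
\]
The Hessian is $m(I-\Pi)+\Pi D\Pi$, where $D$ is diagonal with entries in $[\mu,L]$. Hence $f\in\F(\R^k)$, with $x^*=0$ and $f^*=0$.

At $x=\mathbf1/m$ we have $\nabla f(x)=\mathbf1$. For every $i$,
\[
\partial_{ii}f(x+ze_i)=\frac mk+\Big(1-\frac1k\Big)^2h\Big(z-\frac zk\Big)+\frac{k-1}{k^2}h\Big(-\frac zk\Big),
\]
which tends to $h(z)$ as $k\to\infty$. Thus $\Theta=\theta_kI$, where $\theta_k\to1+\lambda\int_0^1w(u)h(\lambda u)\,du$. The next iterate is $(1-\eta\theta_km)x$. Since $f$ is quadratic on this line, the objective gap is multiplied by $(1-\eta\theta_km)^2$.

By letting $h(\lambda u)$ approximate $\frac{L+\mu}2\pm\frac{L-\mu}2\sgn(\lambda w(u))$, we bring the limit of $\theta_k$ arbitrarily close to $\theta_\pm$. (If $\lambda=0$, all these numbers equal $1$.) Pairing $m=\mu$ with $\theta_-$ and $m=L$ with $\theta_+$ shows that no constant below the stated maximum is valid, whatever the parameters. That maximum is at least $1$ if $\theta_-\le0$ or $\eta\theta_+L\ge2$. Otherwise it is minimized when $1-\eta\theta_-\mu=\eta\theta_+L-1$. \qed

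\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}
Put $\nu=\kappa^{-1/2}$, so that $\varrho=\frac{1-\nu}{1+\nu}$.

\paragraph{Accuracy of the terminal.}
Fix a coordinate with $d=d_t^{(i)}\ne0$, and let $\psi$ be the function of Corollary~\ref{cor:mono} on that coordinate line. The map $r\mapsto\psi(rd)/d$ vanishes at $0$ and has difference quotients in $[\omega\mu,\omega L]$. It therefore equals $1$ at a unique point of $[0,\frac1{\omega\mu}]$. The final midpoint is within $2^{-n-1}/(\omega\mu)$ of that point, so
\[
|\psi(r^{(i)}d)-d|\le\kappa2^{-n-1}|d|\le\frac\nu8|d|.
\]
One fractional evaluation serves one bisection step in all coordinates. The update thus has the form
\begin{equation}\label{eq:mom}
x_{t+1}=y_{t+1}+\varrho(y_{t+1}-y_t)+\xi_t,\qquad\norm{\xi_t}\le\frac{\nu\varrho}8\norm{y_{t+1}-y_t}.
\end{equation}

\paragraph{The step without error.}
Define
\[
z_t=x_t+\frac{x_t-y_t}\nu,\qquad V_t=f(y_t)-f^*+\frac\mu2\norm{z_t-x^*}^2.
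\]
Let $g=\nabla f(x_t)$, $u=(1-\nu)z_t+\nu x_t$, and
\[
\hat z=y_t+\frac{y_{t+1}-y_t}\nu=u-\frac g{\nu L}.
\]
Smoothness gives $f(y_{t+1})\le f(x_t)-\norm g^2/(2L)$. Expanding the square and using $\mu=\nu^2L$, we get
\[
\hat V:=f(y_{t+1})-f^*+\frac\mu2\norm{\hat z-x^*}^2\le f(x_t)-f^*-\nu\dotp g{u-x^*}+\frac\mu2\norm{u-x^*}^2.
\]
We have $\nu(u-x^*)=(1-\nu)(x_t-y_t)+\nu(x_t-x^*)$. Strong convexity therefore gives
\[
f(x_t)-f^*-\nu\dotp g{u-x^*}\le(1-\nu)(f(y_t)-f^*)-\frac{\nu\mu}2\norm{x_t-x^*}^2.
\]
Also $\norm{u-x^*}^2\le(1-\nu)\norm{z_t-x^*}^2+\nu\norm{x_t-x^*}^2$. Hence $\hat V\le(1-\nu)V_t$.

\paragraph{The error.}
By \eqref{eq:mom}, $z_{t+1}=\hat z+\frac{1+\nu}\nu\xi_t$. Since $y_{t+1}-y_t=\nu(\hat z-y_t)$, it follows that $\norm{z_{t+1}-\hat z}\le\frac\nu8\norm{\hat z-y_t}$. Strong convexity gives
\[
\sqrt{\mu/2}\,\norm{\hat z-y_t}\le\sqrt{\hat V}+\sqrt{V_t}\le2\sqrt{V_t}.
\]
By the triangle inequality,
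\[
\sqrt{V_{t+1}}\le\sqrt{\hat V}+\sqrt{\mu/2}\,\norm{z_{t+1}-\hat z}\le\Big(\sqrt{1-\nu}+\frac\nu4\Big)\sqrt{V_t}\le\Big(1-\frac\nu4\Big)\sqrt{V_t}.
\]
Finally, $x_T=(y_T+\nu z_T)/(1+\nu)$ gives $\norm{x_T-x^*}^2\le2V_T/\mu$, and $V_0\le\frac{L+\mu}2\norm{x_0-x^*}^2$. \qed

\section{Missing Proofs in Section~\ref{sec:low}}
\subsection{Proof of Theorem~\ref{thm:lowsep}}\label{app:lowsep}
\paragraph{Point 1.}
We may assume $R<1$. Every $h$ satisfies $(1-R)s(h)\le\eta J(h)\le(1+R)s(h)$. Let $h_1$ equal $L$ on $[0,1/L]$ and $\mu$ elsewhere, and let $h_2=L+\mu-h_1$. Then $s(h_1)=1/L$ and $s(h_2)=2/L-\mu/L^2$.

Since $J$ is affine, $J(h_1)+J(h_2)$ equals the sum of its values at the constant profiles $\mu$ and $L$. Therefore
\[
(1-R)\Big(\frac1\mu+\frac1L\Big)\le\eta J(h_1)+\eta J(h_2)\le(1+R)\Big(\frac3L-\frac\mu{L^2}\Big).
\]
This says that $\frac{1+R}{1-R}\ge K$.

\paragraph{Point 2.}
Let $n\ge1$, let $C_n$ be the Chebyshev polynomial of degree $n$ transported to $[\mu,L]$, and let $a_0<\dots<a_n$ be the points of that interval where $|C_n|=1$. Let $l_j$ be the Lagrange basis polynomials for these points. Both $l_j(0)$ and $C_n(a_j)$ alternate in sign, so
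\[
\Lambda:=\sum_j|l_j(0)|=|C_n(0)|=\tfrac12(\varrho^{-n}+\varrho^n)\le\varrho^{-n}.
\]
Take $A=\diag(a_j)$, $f(x)=\frac12x^TAx$ and $x_0^{(j)}=\sqrt{|l_j(0)|/\Lambda}$, so that $\norm{x_0}=1$. If $P$ has degree at most $n$ and $P(0)=1$, the Cauchy--Schwarz inequality gives
\[
\norm{P(A)x_0}\ge\frac1\Lambda\sum_j|l_j(0)|\,|P(a_j)|\ge\frac{|P(0)|}\Lambda\ge\varrho^n.
\]
By Lemma~\ref{lem:ker}, a gradient-guided step on $f$ is $x_{t+1}=\big(I-\eta_tA-\eta_t\lambda_t\omega_tA^2\big)x_t$. So $x_T=P(A)x_0$ with $\deg P\le2T$ and $P(0)=1$, however the scalars were chosen. Take $n=2T$. For a gradient-span method the degree is at most $T$, and one takes $n=T$. \qed

\subsection{Proof of Theorem~\ref{thm:lowgen}}\label{app:lowgen}
\paragraph{Point 1.}
Let $F:\R^d\to\R$ be $L$-smooth and $\mu$-strongly convex, with minimizer $u^*$. Let $u_t$ be its gradient descent iterates with learning rates $\tilde\eta_t$. Mollification preserves both constants and approximates $\nabla F$ uniformly, so it also approximates $u^*$ and $u_0,\dots,u_T$. We may thus assume $F\in\F(\R^d)$.

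Let $Q\in\R^{nd\times d}$ consist of $n$ stacked copies of $I_d/\sqrt n$, and put
\[
f(x)=F(Q^Tx)+\frac\mu2\norm{x-QQ^Tx}^2.
\]
Then $\nabla^2f=\mu I+Q(\nabla^2F-\mu I)Q^T$, so $f\in\F(\R^{nd})$. Its minimizer is $Qu^*$, and gradient descent from $Qu_0$ has iterates $Qu_t$.

Since $\norm{Q^Te_i}^2=1/n$, the diagonal entries of $\nabla^2f$ lie in $[\mu,\mu+L/n]$ everywhere. Let $w_t$ be the kernel at step $t$. The formula for $\Theta$ in Corollary~\ref{cor:diag} gives
\[
\norm{\eta_t\delta_{c_t}f(x_t)-\tilde\eta_t\nabla f(x_t)}\le\frac{M_t}n\norm{x_t-Qu^*},\qquad M_t=|\eta_t\lambda_t|\,\norm{w_t}_1L^2.
\]
Start from $x_0=Qu_0$ and put $E_t=\norm{x_t-Qu_t}$. Then $E_0=0$ and
\[
E_{t+1}\le(1+|\tilde\eta_t|L)E_t+\frac{M_t}n\big(E_t+\norm{u_t-u^*}\big).
\]
Hence $E_T\to0$ as $n\to\infty$. Since $Q$ is an isometry, the claim follows.

\paragraph{Point 2.}
Take $N>T$ and $x_0=0\in\R^{4N}$. Split the coordinates into two blocks of size $2N$. We will choose orthonormal vectors $v_1,\dots,v_N$, supported on the first block for odd indices and on the second block for even indices. Set
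\[
f(x)=\frac{L+\mu}4\norm x^2-\frac{L-\mu}4\sum_{j=1}^{N-1}\dotp{v_j}x\dotp{v_{j+1}}x-\dotp{v_1}x.
\]
The adjacency matrix of a path has spectrum in $[-2,2]$, so $f\in\F(\R^{4N})$. Consecutive vectors have disjoint supports, so every diagonal entry of the Hessian equals $\frac{L+\mu}2$. By Lemma~\ref{lem:ker},
\[
\delta_cf(x)=\nabla f(x)+\omega\frac{L+\mu}2(c-x).
\]
Thus the fractional evaluations reveal nothing beyond the gradient.

Choose $v_j$ in its block, orthogonal to $v_1,\dots,v_{j-1}$ and to $x_0,\dots,x_{\min(j-1,T)}$. There are at most $2N-1$ constraints, so this is possible. The choices can be made in order as the method runs. Indeed, $x_t$ is orthogonal to $v_j$ for all $j>t$, so $f(x_t)$ and $\nabla f(x_t)$ depend only on $v_1,\dots,v_{t+1}$.

The minimizer is $x^*=\sum_jy_jv_j$, where
\[
y_{j-1}+y_{j+1}=(\varrho+\varrho^{-1})y_j\quad(1\le j\le N),\qquad y_0=\frac4{L-\mu},\qquad y_{N+1}=0.
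\]
Hence $y_j$ is proportional to $\varrho^j-\varrho^{2N+2-j}$. Since $x_T$ is orthogonal to $v_j$ for $j>T$,
\[
\frac{\norm{x_T-x^*}^2}{\norm{x_0-x^*}^2}\ge\frac{\sum_{j=T+1}^Ny_j^2}{\sum_{j=1}^Ny_j^2}.
\]
The right side tends to $\varrho^{2T}$ as $N\to\infty$. \qed

\end{document}
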